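\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{{\rm d}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\title{On APF Tests for Poisson Processes\\ without Shift and Scale Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Cram\'er-von Mises test with estimated parameters can be
asymptotically parameter free without any invariance of the model. Every regular
analytic family on a compact interval, with a compact convex parameter set, lies in
a finite-dimensional family for which the usual statistic has an explicit limit law
depending only on the number of parameters. Non-invariant examples exist in every
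dimension $d\ge2$, but not for $d=1$. In contrast, if no quantile is fixed, the limit
of the whole empirical process is parameter free only for shift, shift-scale and
projective families, up to a change of time. The results hold for Poisson processes
and for i.i.d.\ observations.
\end{abstract}

\section{Introduction}

When an estimator is substituted in a goodness of fit statistic for i.i.d.\
observations, the limit law usually depends on the true value of the parameter
\cite{Dar}, \cite{Dur}. The classical exceptions are the shift and scale families
\cite{DJ} and those reducible to them by a monotone change of variable, such as the
Weibull and Pareto families (see \cite{Mar}, \cite{MM}). The corresponding tests are
called {\it asymptotically parameter free} (APF).

For inhomogeneous Poisson processes with shift and scale parameters, the APF property
of the Cram\'er-von Mises (C-vM) test was established by Dabye, Kutoyants and Tanguep
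\cite{DKT}. For general families, parameter free limits are obtained by changing the
statistic, through martingale, score-function or unitary transformations \cite{Kh81},
\cite{Ku14}, \cite{Kh20}, \cite{CKL}. As far as we know, all the examples in which the
untransformed statistic is APF come from a group acting on the observations.

We ask whether such a group is necessary. The answer is negative in a strong sense:
any regular analytic family on a compact interval can be enlarged to a family with $N$
parameters (and an amplitude) in which the C-vM statistic converges, at every value of
the parameter, to
$$\sum_{k>N}\frac{\xi_k^2}{\pi^2k^2-N},\qquad \xi_k\ \text{i.i.d.}\ {\cal N}(0,1)$$
(Theorem \ref{T1}). We find the exact dimension in which non-invariant examples appear
(Theorem \ref{T2}). We also list the models for which {\it all} weighted C-vM tests are
APF. Here a group is necessary (Theorem \ref{T3}).

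The determinant formula used below goes back to Darling \cite{Dar}, who also
discussed parameter free limit processes for one parameter, and to Sukhatme
\cite{Suk}. The recovery of a linear constraint from interlacing eigenvalues is
classical for matrices \cite{Gol}. Theorem \ref{T3} rests on Lie's description of the
groups acting on the line (see \cite{Ghy}); conditions for invariance of a model under
a Lie group were studied in \cite{Bri}. The main new step is the construction of
families whose score spaces move while the spectrum of the limit covariance stays
fixed.

\section{Statement of the problem and auxiliary results}

Let $X_1,\dots,X_n$ be independent Poisson processes on an open interval $I$, bounded
or not, and $\hat\Lambda_n=n^{-1}\sum_jX_j$. Under the null hypothesis their mean
function is $\Lambda(\vt,t)$, with intensity $\lambda(\vt,t)$ and total mass
$M(\vt)<\infty$. The parameter belongs to an open connected set $\Theta\subset\R^d$.
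Put $F=\Lambda/M$ and let $Q(\vt,\cdot)$ be the inverse of $F(\vt,\cdot)$. We write
$\partial_i=\partial/\partial\vt_i$, use a prime for the derivative in the time
variable, and denote by $\langle\cdot,\cdot\rangle$ the scalar product of
$L_2=L_2(0,1)$. The class ${\mathscr K}_\varepsilon$ consists of the tests whose
rejection probability tends to $\varepsilon$ for every $\vt\in\Theta$.

\medskip
{\it Conditions} ${\mathscr R}$.

${\mathscr R}_1$. {\it The intensity is positive, and $\Lambda$, $M$ are of class $C^3$.}

${\mathscr R}_2$. {\it The map $\vt\mapsto\sqrt{\lambda(\vt,\cdot)}\in L_2(I)$ is
continuously differentiable and the Fisher information matrix $\mathbb I(\vt)$ is
nondegenerate.}

${\mathscr R}_3$. {\it The estimator satisfies}
$$\sqrt n(\hat\vt_n-\vt)=\frac{\mathbb I(\vt)^{-1}}{\sqrt n}\sum_{j=1}^n\int_I
\frac{\partial\ln\lambda(\vt,t)}{\partial\vt}\,[\dd X_j(t)-\lambda(\vt,t)\dd t]+o_P(1).$$
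This is the usual expansion of the maximum likelihood estimator (MLE) \cite{Ku98}.

Introduce the process and the C-vM statistic
$$U_n(s)=\sqrt{\frac n{M(\hat\vt_n)}}\,
\bigl[\hat\Lambda_n(t)-\Lambda(\hat\vt_n,t)\bigr]\Big|_{t=Q(\hat\vt_n,s)},\qquad
\Delta_n=\int_0^1U_n(s)^2\,\dd s .$$
For the model of \cite{DKT}, $\Delta_n$ is the statistic of that paper up to a known
factor. The scores in the quantile scale are
\begin{align*}
h_i(\vt,s)&=(\partial_i\ln\lambda)(\vt,Q(\vt,s))=\nu_i(\vt)+v_i'(\vt,s),\\
\nu_i&=\partial_i\ln M,\qquad v_i(\vt,s)=(\partial_iF)(\vt,Q(\vt,s)),
\end{align*}
and $v_i$ vanishes at $0$ and $1$. Let $\Sc_\vt\subset L_2$ be the span of the $h_i$
and $P_\vt$ the orthogonal projection on it. The $h_i$ are pointwise continuous in
$\vt$ and have continuous norms. Hence they are continuous in $L_2$, and $P_\vt$ is
continuous.

By ${\mathscr R}_2$ the intensity is differentiable in $L_1(I)$, so the first order
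Taylor formula for $\Lambda(\hat\vt_n,t)$ holds uniformly in $t$. Moreover,
$(\partial_i\Lambda)(\vt,Q(\vt,s))=M\int_0^sh_i$, $\mathbb I_{ij}=M\langle h_i,h_j\rangle$,
and $F(\vt,Q(\hat\vt_n,s))\to s$ uniformly in probability. Therefore the functional
central limit theorem and ${\mathscr R}_3$ give
\begin{equation}\label{lim}
U_n\Longrightarrow U_\vt,\quad U_\vt(s)=\int_0^1(1-P_\vt){\bf 1}_{[0,s]}\,\dd W,\qquad
\Delta_n\Longrightarrow\Delta_\vt=\int_0^1U_\vt^2\,\dd s,
\end{equation}
where $W$ is a Wiener process. The {\it C-vM test is APF} if the law of $\Delta_\vt$
does not depend on $\vt$. We call the model {\it fully APF} if the law of $U_\vt$ does
not depend on $\vt$.

Let $Jf(s)=\int_0^sf$ and $A=J^*J$. Then ${\bf E}e^{-y\Delta_\vt}=D_\vt(-2y)^{-1/2}$
with $D_\vt(z)=\det(1-zA(1-P_\vt))$, so $D_\vt$ and the law of $\Delta_\vt$ determine
each other. If $B$ is of trace class and $P$ projects on the span of orthonormal
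vectors $e_i$, then factoring out $1-zB$ gives
\begin{equation}\label{det}
\det(1-zB(1-P))=\det(1-zB)\,\det\bigl(\langle e_i,(1-zB)^{-1}e_j\rangle\bigr).
\end{equation}

By an {\it analytic family} with $q$ parameters we mean a function $F(\vt,t)$,
$\vt\in\Theta\subset\R^q$, real analytic near $\Theta\times[0,1]$, such that
$F(\vt,0)=0$, $F(\vt,1)=1$, $F'>0$ on $[0,1]$, and the functions
$\partial_iF(\vt,\cdot)$ are linearly independent for each $\vt$. It defines two
Poisson models satisfying ${\mathscr R}_1$ and ${\mathscr R}_2$. To each we attach a
sign $\sigma$ and frequencies $\omega_k$, $k\ge1$:
\begin{align*}
&\text{{\it free} model:}&&\Lambda=\mu F(\vt,t),\ \ \mu>0\text{ unknown},&&\sigma=1,
&&\omega_k=\pi k;\\
&\text{{\it tied} model:}&&\Lambda=F(\vt,t)/F'(\vt,1),&&\sigma=-1,
&&\omega_k=\pi(k-\tfrac12).
\end{align*}
In the free model $d=q+1$ and $\Sc_\vt$ is spanned by $1$ and the $v_i'$. In the tied
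model $d=q$ and $\Sc_\vt$ is spanned by the $v_i'-v_i'(1)$.

For a model $\mu F(\vt,t)$ the process $U_\vt$ is also the limit of the empirical
process of an i.i.d.\ sample from $F(\vt,\cdot)$ with an efficient estimator
\cite{Dur}. Thus everything proved below for such models applies to i.i.d.\
observations.

Put $\ell_k=\omega_k^2$ and $\hat f_k=\sqrt2\int_0^1f(s)\sin\omega_ks\,\dd s$. The
operator $A$ (tied case) and its compression to the functions of mean zero (free case)
have the simple eigenvalues $1/\ell_k$ and the eigenfunctions $\sqrt2\cos\omega_ks$.
Let $H^1,H^2$ be the Sobolev spaces on $[0,1]$. Let ${\cal D}$ be the set of
$u\in H^1$ with $u(0)=0$ and, in the free case, also $u(1)=0$.

Take linearly independent $a=(a_1,\dots,a_q)$ in $L_2$, with span $E$ and Gram
determinant $\Gamma(a)$. The eigenvalues of the form $\int u'^2$ on
${\cal D}\cap E^\perp$ will be called the {\it spectrum of $a$}. We number them
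starting from $q+1$, as $z_{q+1}\le z_{q+2}\le\dots$. The eigenfunctions $u_k$ form an
orthonormal basis of $E^\perp$. Denote
$$m_{ij}(z)=\sum_{k\ge1}\frac{\hat a_{ik}\hat a_{jk}}{\ell_k-z},\qquad
\M(a;z)=\det m(z).$$
Note that $(-z)^q\M(a;z)\to\Gamma(a)$ as $z\to-\infty$. For an analytic family we put
$$a(\vt)=\bigl(v_1''(\vt,\cdot),\dots,v_q''(\vt,\cdot)\bigr).$$

\begin{lemma}\label{L1}
In both models $\Delta_\vt$ is distributed as $\sum_{k>q}\xi_k^2/z_k$, where $(z_k)$
is the spectrum of $a(\vt)$. For any linearly independent $a$ and any $b\in L_2$,
\begin{align}
\prod_{k>q}\Bigl(1-\frac z{z_k}\Bigr)&=\frac{\M(a;z)}{\M(a;0)}
\prod_{k\ge1}\Bigl(1-\frac z{\ell_k}\Bigr),\label{prod}\\
\M(a,b;z)&=\M(a;z)\sum_{k>q}\frac{\langle b,u_k\rangle^2}{z_k-z}.\label{schur}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $h_i$ be the primitive of $a_i$ with mean zero (free case)
or with $h_i(1)=0$ (tied case). Let $\Sc$ be their span, with the constants added in
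the free case. For $a=a(\vt)$ this is $\Sc_\vt$. Integration by parts shows that $J$
maps $\Sc^\perp$ onto ${\cal D}\cap E^\perp$. Hence the compression of $A$ to
$\Sc^\perp$ has the eigenvalues $1/z_k$ and the eigenfunctions $u_k'$, which gives the
first assertion. The cosine coefficients of $h_i$ are $-\hat a_{ik}/\omega_k$, so
\eqref{prod} follows from \eqref{det}.

Let $L$ be the operator of the form $\int u'^2$ on ${\cal D}$, and $z<0$. Choose $y_i$
such that $u=(L-z)^{-1}(b-\sum y_ia_i)$ is orthogonal to $E$. Then $\langle b,u\rangle$
equals both the Schur complement $\M(a,b;z)/\M(a;z)$ and the sum in \eqref{schur}.\eop

Next we encode the spectrum by a function on $[0,1]$. Write $Rf(x)=f(1-x)$ and
$f*g(x)=\int_0^xf(s)g(x-s)\,\dd s$. Since $(f*g)'=f(0)g+f'*g$ and
$(f*g)''=f(0)g'+g(0)f'+f'*g'$, convolution is bounded from $H^1\times H^1$ to $H^2$.
For $x\ge0$ put
$$c_{fg}(x)=\sum_k\hat f_k\hat g_k\cos\omega_kx
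=\frac12\int_0^1f(s)\,[g(s+x)+g(s-x)]\,\dd s,$$
where $g$ is extended by its sine series. On $[0,1]$ this reads
\begin{equation}\label{conv}
2c_{fg}=R(f*Rg)+R(Rf*g)-f*g-\sigma\,Rf*Rg .
\end{equation}
For $f,g\in H^1$ the function $c_{fg}$ is in $H^2$ on $[0,1]$. By its symmetries it is
Lipschitz on $[0,\infty)$. Consider the measures
$n_{fg}=\langle f,g\rangle\delta_0+c_{fg}'(x)\dd x$. Form the determinant of the matrix
$(n_{a_ia_j})$, with convolution as the product, and let $C[a](x)$ be its mass on
$[0,x]$. Thus $C[a](0)=\Gamma(a)$.

\begin{lemma}\label{L2}
Restricted to $[0,1]$, $C$ is a bounded polynomial map from $(H^1)^q$ to a closed
subspace $Y\subset H^2$ of codimension $q$. The functions $C[a]|_{[0,1]}$ and
$\M(a;\cdot)$ are related by a linear one-to-one correspondence.
\end{lemma}

\noindent{\bf Proof.} Boundedness in $H^2$ follows from \eqref{conv}. Let $\Sigma$ be
obtained from $C[a]$ by integrating $2q-1$ times from $0$. It is the convolution
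determinant of the functions $\int_0^xc_{a_ia_j}$. Hence
\begin{equation}\label{lap}
\int_0^\infty e^{-px}\,\Sigma(x)\,\dd x=\M(a;-p^2).
\end{equation}
If the $a_i$ are finite sine sums, then $\M$ is rational and vanishes at infinity. Its
poles are simple, because the residues of $m$ have rank at most one. So $\Sigma$ is a
linear combination of the $\sin\omega_kx$, and
$$\Sigma(2-x)=-\sigma\Sigma(x)\quad(0\le x\le2),\qquad\Sigma(x+2)=\sigma\Sigma(x).$$
By approximation in $L_2$ these identities hold for all $a$. Thus $\Sigma$ is
determined by its values on $[0,1]$, and \eqref{lap} gives the second assertion.

Further, $\Sigma\in C^{2q-1}[0,\infty)$. Therefore $\Sigma^{(j)}(1)=0$ for all even
$j\le2q-1$ in the free case, and for all odd $j\le2q-1$ in the tied case. These $q$
independent continuous linear conditions on $C[a]$ define $Y$.\eop

In the rest of this section $a=(a_1,\dots,a_{q-1})$, and the last function $b=a_q$ is
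the unknown. Fix $C_*\in Y$ with $C_*(0)>0$ and put
$$\Phi(a,b)=\bigl(C[a,b]-C_*,\ \langle a_1,b\rangle,\dots,\langle a_{q-1},b\rangle\bigr)
\in Y\times\R^{q-1}.$$
By Lemmas \ref{L1} and \ref{L2}, all zeros $(a,b)$ of $\Phi$ have the same spectrum.

Let $T=\partial_bC[a,b]$. Differentiation of \eqref{conv} gives
$$c_{gf}'=-g(0)f-\tfrac{1+\sigma}2\,g(1)Rf+K_gf,$$
where $K_gf$ is, up to reflections, a linear combination of convolutions of $g'$ with
$f$. The variation of the determinant in the direction $f$ is
$2\sum_{j\le q}(\gamma_j\delta_0+\chi_j)*n_{a_jf}$. Here $\gamma_j\delta_0+\chi_j$ are
the cofactors of the last column, and $\chi_j\in H^1$ on $[0,1]$. The $\gamma_j$ are
the cofactors of the Gram matrix, so $\sum\gamma_ja_j=\Gamma(a)b^\perp$, where $b^\perp$
is the part of $b$ orthogonal to $a$. Consequently
\begin{align}
(Tf)'&=T_0f+Kf,\qquad
T_0=-2\Gamma(a)\bigl(b^\perp(0)+\tfrac{1+\sigma}2\,b^\perp(1)R\bigr),\notag\\
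Kf&=2\sum_{j\le q}\bigl(\gamma_jK_{a_j}f+\langle a_j,f\rangle\chi_j
+\chi_j*c'_{a_jf}\bigr).\label{K}
\end{align}
The operator $K_g$ maps $H^1$ to $H^2$ when $g\in H^2$, and its norm on $H^1$ is
$O(\|g\|_{H^1})$. Hence $K$ is compact on $H^1$.

A zero of $\Phi$ is called {\it nondegenerate} if $T_0$ and $\partial_b\Phi$ are
invertible. This is an open condition.

\begin{lemma}\label{L3}
A zero $(a,b)$ of $\Phi$ is nondegenerate if the spectrum of $a$ is simple,
$\langle b,u_k\rangle\ne0$ for all its eigenfunctions, and
$|b(0)|\neq\frac{1+\sigma}2|b(1)|$.
\end{lemma}

\noindent{\bf Proof.} As $b^\perp=b$ and $R^2=1$, the operator $T_0$ is invertible. So
$T_0+K$ is Fredholm of index $0$. Then $T$ has index $-1$ as a map into $H^2$ and
index $q-1$ as a map into $Y$. Hence $\partial_b\Phi$ has index $0$. If $f$ is in its
kernel, then Lemma \ref{L2} and \eqref{schur} give
$\sum_k\langle b,u_k\rangle\langle f,u_k\rangle/(z_k-z)\equiv0$. Thus $f$ is orthogonal
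to all the $u_k$. It is also orthogonal to $a$, so $f=0$.\eop

The next lemma turns a solution of $\Phi=0$ into a new parameter of the family.

\begin{lemma}\label{L4}
Let $F$ be an analytic family defined near the closure of a bounded open set
$\Omega\subset\R^{q-1}$, and let $C_*$ be analytic on $[0,1]$. Suppose that
$b:\bar\Omega\to H^1$ is continuous and that each $(a(\vt),b(\vt))$ is a nondegenerate
zero of $\Phi$. Then for some $\delta>0$ there is an analytic family $F(\vt,\tau,t)$,
$(\vt,\tau)\in\Omega\times(-\delta,\delta)$, equal to $F$ at $\tau=0$, for which
$C[v_1'',\dots,v_q'']=C_*$ at every $(\vt,\tau)$.
\end{lemma}

\noindent{\bf Proof.} {\it Spaces.} We extend all multilinear maps, including
$\langle\cdot,\cdot\rangle$, multilinearly to complex functions. For $0\le\rho\le1$ let
$X_\rho$ be the Banach space with the norm
$$\|f\|_\rho=\sum_{n\ge0}\frac{\rho^n}{n!}\,\|f^{(n)}\|_{H^1},\qquad X_0=H^1.$$
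A function is analytic on $[0,1]$ if and only if it lies in $X_\rho$ for some
$\rho>0$, and then $\|f\|_\rho\to\|f\|_0$ as $\rho\to0$. With an absolute constant $c$
we have
\begin{gather}
\|f\|_\rho\le\|f\|_0+\rho\|f'\|_\rho,\qquad
\|f'\|_{\rho'}\le\frac{\|f\|_\rho}{\rho-\rho'}\quad(\rho'<\rho),\label{n1}\\
\|fg\|_\rho+\|f*g\|_\rho+\|(f*g)'\|_\rho\le c\,\|f\|_\rho\|g\|_\rho.\label{n2}
\end{gather}
The bounds \eqref{n1} are checked term by term. For \eqref{n2} we use the Leibniz
formula, the inequality $j!\,(n-j)!\le n!$ and the identity
$$(f*g)^{(n+1)}=(f^{(n)}*g)'+\sum_{j<n}f^{(j)}(0)\,g^{(n-j)}.$$
For the values $(C,y)$ of $\Phi$ we use the norm $|C(0)|+\|C'\|_\rho+|y|$, also
denoted $\|\cdot\|_\rho$. By \eqref{conv} and \eqref{n2}, the first and second
derivatives of $\Phi$ are bounded on bounded subsets of $X_\rho^q$, uniformly in $\rho$.

{\it The implicit function.} Fix $\vt_0\in\bar\Omega$ and put $a^0=a(\vt_0)$,
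$b^0=b(\vt_0)$. Let $b=\Psi(a)$ be the local solution of $\Phi=0$ in $H^1$ through
$(a^0,b^0)$. We claim that there are $r,\rho_0>0$ such that for all $\rho\le\rho_0$ the
map $\Psi$ is holomorphic from the ball $\|a-a^0\|_\rho<r$ to $X_\rho$, with a bound
independent of $\rho$.

Take a real polynomial $b^1$ with $\|b^1-b^0\|_0\le\eta$. Consider
${\cal T}=\partial_b\Phi$, $T_0$ and $K$ at the point $(a^0,b^1)$. For small $\eta$ the
norms of ${\cal T}^{-1}$ and $K$ at $\rho=0$, and of $T_0^{-1}$ at any $\rho$, are at
most a constant $B$ independent of $\eta$. The functions $a^0$ and $b^1$ are analytic,
so \eqref{K} and \eqref{n2} give $\|(Kf)'\|_\rho\le B_\eta\|f\|_\rho$ for small $\rho$.
If ${\cal T}f=(C,y)$, then $f=T_0^{-1}(C'-Kf)$, and by \eqref{n1}
$$\|f\|_\rho\le(B+B^3)\,\|(C,y)\|_\rho+\rho BB_\eta\|f\|_\rho .$$
The same estimates give this inequality with the series for $\|f\|_\rho$ cut at $n+1$
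on the left and at $n$ on the right. By induction on $n$, if $\rho BB_\eta\le1/2$, then
${\cal T}^{-1}$ is bounded in the norms $\|\cdot\|_\rho$ by $B'=2(B+B^3)$.

Therefore there are $r_1>r>0$, independent of $\eta$, with the following property. If
$\rho$ is small enough (depending on $\eta$) and $\|a-a^0\|_\rho<r$, then the map
$$b\mapsto b-{\cal T}^{-1}\Phi(a,b)$$
has Lipschitz constant at most $1/2$ on the ball $\|b-b^1\|_\rho\le r_1$ and moves its
center by at most $r_1/4+B'\|\Phi(a^0,b^1)\|_\rho$. As $\rho\to0$ the last norm tends
to $\|\Phi(a^0,b^1)\|_0=O(\eta)$. We choose first $\eta<r_1$ and then $\rho_0$ so that
the map is a contraction of the ball for all $0\le\rho\le\rho_0$. Its fixed point is
holomorphic in $a$, does not depend on $\rho$, and equals $b^0$ at $a^0$. This proves
the claim.

{\it The evolution in $\tau$.} Let $Gf$ be the solution of $u''=f$, $u(0)=u(1)=0$. By
\eqref{n1}, the maps $f\mapsto Gf$ and $f\mapsto(Gf)'$ are bounded on $X_\rho$
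uniformly in $\rho$. With $v_i=Ga_i$ and $w=G\Psi(a)$, consider the system
\begin{equation}\label{evol}
\partial_\tau v_i=\partial_iw+v_iw'-wv_i',\quad i<q,\qquad a|_{\tau=0}=a(\vt).
\end{equation}
Both sides vanish at $s=0,1$. So the system is equivalent to its second derivative,
$$\partial_\tau a_i=\partial_i\Psi(a)+v_i\Psi(a)'+v_i'\Psi(a)-w'a_i-wa_i'.$$

We use the abstract Cauchy-Kovalevskaya theorem \cite{Nir}, \cite{Nis} in the following
form. {\it Let ${\cal B}_\rho$, $0<\rho\le\rho_0$, be complex Banach spaces with
${\cal B}_\rho\subset{\cal B}_{\rho'}$ and $\|\cdot\|_{\rho'}\le\|\cdot\|_\rho$ for
$\rho'<\rho$. Suppose that for all $\rho'<\rho$ the map ${\cal N}$ is holomorphic from
the ball $\|u\|_\rho<r'$ to ${\cal B}_{\rho'}$, with supremum and Lipschitz constant at
most $c/(\rho-\rho')$. Then the problem $\partial_\tau u={\cal N}(u)$, $u(0)=0$ has a
solution which is holomorphic near $\tau=0$ with values in ${\cal B}_{\rho_0/2}$.}

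Let ${\cal B}_\rho$ be the space of bounded holomorphic maps from the polydisc of
radius $\rho$ about $\vt_0$ to $X_\rho^{q-1}$. Decrease $\rho_0$ so that the initial
value is within $r/4$ of $a^0$ in ${\cal B}_{\rho_0}$. Let $u$ be the difference
between $a$ and its initial value, and $r'=r/4$. Each term of the equation contains at
most one derivative of $a$ or $\Psi(a)$. Hence the hypotheses follow from the claim,
from \eqref{n1}, \eqref{n2} and from Cauchy's inequalities. We obtain a solution
analytic in $(\vt,\tau,s)$ near $\{(\vt_0,0)\}\times[0,1]$.

For $\vt\in\Omega$ near $\vt_0$ we have $\Psi(a(\vt))=b(\vt)$, by the continuity of
$b$. The Taylor coefficients in $\tau$ at such $\vt$ are determined recursively by
$a(\cdot)$ and by the unique branch of $\Phi=0$ through $(a(\vt),b(\vt))$. So they are
real and do not depend on $\vt_0$. By compactness, the local solutions form one real
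analytic solution on some $\Omega\times(-\delta,\delta)$.

{\it The family.} Define $F(\vt,\tau,t)$ by $\partial_\tau F=w(\vt,\tau,F)$, with the
given value at $\tau=0$. As $w$ vanishes at $0$ and $1$, this is an increasing
diffeomorphism of $[0,1]$, analytic in all variables. By \eqref{evol}, the difference
$e_i=\partial_iF-v_i(\vt,\tau,F)$ satisfies $\partial_\tau e_i=w'(\vt,\tau,F)\,e_i$. It
vanishes at $\tau=0$, so it vanishes identically. Thus the functions $v$ of the new
family are $v_1,\dots,v_{q-1},w$, and $C[a,\Psi(a)]=C_*$. They are linearly independent
because $C_*(0)>0$.\eop

\section{Main results}

Introduce the random variable
$$\Delta^{(N)}=\sum_{k>N}\frac{\xi_k^2}{\pi^2k^2-N}.$$

\begin{theorem}\label{T1}
Let $F$ be an analytic family defined near the closure of a bounded convex open set
$\Theta\subset\R^q$. For every sufficiently large $N$ there are $\delta>0$ and an
analytic family
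$$F^*(\vt,\zeta,t),\quad(\vt,\zeta)\in\Theta\times(-\delta,\delta)^{N-q},\qquad
F^*(\vt,0,t)=F(\vt,t),$$
with the following property. In the model $\Lambda=\mu F^*$, with any estimator
satisfying ${\mathscr R}_3$, we have $\Delta_n\Rightarrow\Delta^{(N)}$ for all
$(\mu,\vt,\zeta)$. Hence the test
$${\bf 1}_{\{\Delta_n>c_\varepsilon\}},\qquad
{\bf P}\bigl(\Delta^{(N)}>c_\varepsilon\bigr)=\varepsilon,$$
belongs to ${\mathscr K}_\varepsilon$, and its threshold depends only on $N$ and
$\varepsilon$.
\end{theorem}

The enlarged model contains $M(\vt)F(\vt,t)$ for any positive function $M$. If $F$ is
identifiable on $\bar\Theta$, apply the theorem to a slightly larger set. An immersion
which is injective on a compact set is injective near it. So $F^*$ is identifiable for
small $\delta$, and the MLE can be used.

\medskip
\noindent{\bf Proof.} We are in the free case, $\omega_k=\pi k$. The proof has four
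steps.
\begin{description}
\item[A.] We find the asymptotics of the eigenvalues and eigenfunctions of $a(\vt)$.
\item[B.] We complete $a(\vt)$ to $N$ functions with the spectrum $\ell_k-N$, $k>N$.
\item[C.] We show that the corresponding $C_*$ is analytic and that the completion is
nondegenerate and continuous.
\item[D.] We realize the added functions by new parameters.
\end{description}

{\bf A.} Put $\eta_k=k^{-1}\ln k$. For $f\in H^1$,
\begin{equation}\label{parts}
\omega_k\hat f_k=\sqrt2\,\bigl(f(0)-(-1)^kf(1)\bigr)
+\sqrt2\int_0^1f'(s)\cos\omega_ks\,\dd s,
\end{equation}
and the last term is square summable in $k$. Let $e=(e_1,\dots,e_q)^\top$ be the
Gram-Schmidt orthonormalization of $a(\vt)$. The vectors $g_k=\omega_k\hat e_k$ are
bounded uniformly in $k$ and $\vt\in\bar\Theta$. For the matrix $m$ built from $e$ we
have
$$-z\,m(z)={\rm Id}-\sum_j\frac{g_jg_j^\top}{\ell_j-z}.$$
In the disc $|z-\ell_k|\le\pi^2k$ we have $\sum_{j\ne k}|\ell_j-z|^{-1}=O(\eta_k)$.
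Hence there
$$(\ell_k-z)\det(-z\,m(z))=(1+O(\eta_k))\bigl(\ell_k-z-|g_k|^2+O(\eta_k)\bigr).$$
By \eqref{prod} and Rouch\'e's theorem, for large $k$ the disc contains exactly one
eigenvalue. On the circle $|z|=\ell_k+\pi^2k$ we have $\det(-z\,m(z))=1+O(\eta_k)$. By
\eqref{prod} and the argument principle, this circle encloses $k-q$ eigenvalues.
Therefore the eigenvalue in the disc is $z_k$, it is simple, and uniformly in $\vt$
\begin{equation}\label{ev}
z_k=\ell_k-|g_k|^2+O(\eta_k).
\end{equation}

For $u=u_k$ and $z=z_k$ we have $(\ell_j-z)\hat u_j=y^\top\hat e_j$ with some
$y\in\R^q$. The condition $u\perp e$ reads $\hat u_k\hat e_k+m^{(k)}(z)y=0$, where
$m^{(k)}$ is $m$ without its $k$-th term. As $-z\,m^{(k)}(z)={\rm Id}+O(\eta_k)$, we
get $|y|=O(k)$. So $\hat u_j=O(j^{-1}|j-k|^{-1})$ for $j\ne k$, and
$\hat u_k^2=1+O(k^{-2})$. We fix the sign of $u$ by $\hat u_k>0$. If $f\in H^1$ is
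orthogonal to $e$, then $\sum_j\hat f_j\hat e_j=0$, and so
$$\sum_{j\ne k}\hat f_j\hat u_j=\frac1z\Bigl(\hat f_k\,y^\top\hat e_k
+\sum_{j\ne k}\frac{\omega_j\hat f_j\;y^\top g_j}{\ell_j-z}\Bigr)=O(\eta_k/k).$$
Hence for such $f$
\begin{equation}\label{ef}
\omega_k\langle f,u_k\rangle=\omega_k\hat f_k+O(\eta_k).
\end{equation}

{\bf B.} Take $N>q+1$ so large that for all $k\ge N-1$ and $\vt\in\bar\Theta$ the
conclusions of {\bf A} hold, $|z_k-\ell_k|\le N-1$ and $|g_k|^2\le N-1$.

The $u_k'$ are eigenfunctions of the norm continuous operator $(1-P_\vt)A(1-P_\vt)$,
and $z_{N-1}<z_N<\dots$. Therefore the span of $u_{q+1},\dots,u_{N-1}$ and each $u_k$,
$k\ge N$, depend continuously on $\vt$ in $H^1$. Since $\bar\Theta$ is compact and
convex, this span has a continuous basis. Appending it to $a(\vt)$, we obtain a
continuous system $\tilde a(\vt)$ of $N-1$ functions. Its spectrum is $(z_k)_{k\ge N}$,
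with the same eigenfunctions.

Put $z_k^*=\ell_k-N$ for $k>N$. Then $z_{k-1}<z_k^*<z_k$. Consider
$$\phi(z)=\frac1{z_N-z}\prod_{k>N}\frac{z_k^*-z}{z_k-z}.$$
By interlacing, each partial product is a sum of fractions $1/(z_k-z)$ with positive
weights of total mass $1$. Passing to the limit, and noting that $-z\phi(z)\to1$ as
$z\to-\infty$, we get
$$\phi(z)=\sum_{k\ge N}\frac{b_k^2}{z_k-z},\qquad b_k>0,\qquad\sum_{k\ge N}b_k^2=1.$$
For $k>N$ the computation of the residue and \eqref{ev} give
$$\ell_kb_k^2=\ell_k\,\frac{z_k-z_k^*}{z_k-z_N}\prod_{j>N,\,j\ne k}
\Bigl(1+\frac{z_j^*-z_j}{z_j-z_k}\Bigr)=N-|g_k|^2+O(\eta_k).$$
By \eqref{parts}, up to a square summable sequence, $\omega_kb_k$ equals some
$y_0\ge1$ for even $k$ and some $y_1\ge1$ for odd $k$.

Choose $f\in H^1$ orthogonal to $\tilde a(\vt)$, with $\sqrt2(f(0)-f(1))=y_0$ and
$\sqrt2(f(0)+f(1))=y_1$. This is possible because ${\cal D}$ is dense in $L_2$. By
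\eqref{parts} and \eqref{ef},
$$\sum_{k\ge N}z_k\bigl(b_k-\langle f,u_k\rangle\bigr)^2<\infty,$$
so $\sum b_ku_k-f\in{\cal D}$. Thus the function
$$b(\vt)=\Gamma(\tilde a(\vt))^{-1/2}\sum_{k\ge N}b_ku_k$$
belongs to $H^1$. Its values at $0$ and $1$ have different moduli, since
$f(0)^2-f(1)^2=y_0y_1/2$.

We have $\Gamma(\tilde a,b)=1$. Formulas \eqref{prod} and \eqref{schur} determine
$\M(\tilde a,b;z)$ up to a constant factor, which is fixed by letting $z\to-\infty$:
\begin{equation}\label{star}
\M(\tilde a,b;z)=\prod_{k\le N}\frac1{\ell_k-z}\prod_{k>N}\frac{z_k^*-z}{\ell_k-z}
=\frac{\sqrt z\,\sin\sqrt{z+N}}{\sqrt{z+N}\,\sin\sqrt z}\prod_{k\le N}\frac1{\ell_k-N-z}.
\end{equation}
So the spectrum of $(\tilde a,b)$ is $(z_k^*)_{k>N}$. By Lemma \ref{L2}, the function
$C_*=C[\tilde a(\vt),b(\vt)]$ does not depend on $\vt$.

{\bf C.} Put $z=-p^2$ and $\tilde p=p\sqrt{1-N/p^2}$. Then \eqref{star} equals
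$$\psi(p)\,\frac{1-e^{-2\tilde p}}{1-e^{-2p}},\qquad
\psi(p)=\frac p{\tilde p}\,e^{\tilde p-p}\prod_{k\le N}\frac1{\ell_k-N+p^2}.$$
The function $\psi$ is holomorphic near infinity and vanishes there. Inverting its
power series term by term, we see that it is the Laplace transform of an entire
function. The difference between \eqref{star} and $\psi$ is
$O(|p|^{-2}e^{-2{\rm Re}\,p})$ in a right half-plane. Moving the line of inversion to
the right shows that its inverse transform vanishes on $[0,2)$. By \eqref{lap}, $C_*$
is analytic on $[0,1]$.

Define $\Phi$ with this $C_*$ and with $N$ in place of $q$. By Lemma \ref{L3}, each
$(\tilde a(\vt),b(\vt))$ is a nondegenerate zero. Near any $\vt_0\in\bar\Theta$ the
implicit function theorem gives a continuous zero $(\tilde a(\vt),\check b(\vt))$ with
$\check b(\vt_0)=b(\vt_0)$. By Lemma \ref{L2} and \eqref{schur},
$\langle\check b,u_k\rangle^2=\langle b,u_k\rangle^2>0$ for all $k\ge N$. The continuous
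functions $\langle\check b,u_k\rangle$ therefore stay positive on a connected
neighborhood of $\vt_0$. So $\check b=b$ there, and $b$ is continuous in $H^1$.

{\bf D.} By compactness, the implicit function theorem applies uniformly along
$\bar\Theta$. It gives $\eta>0$ and a continuous map $b(\vt,a)$, defined for
$\|a-\tilde a(\vt)\|_0<\eta$, such that $(a,b(\vt,a))$ is a nondegenerate zero of
$\Phi$. Choose polynomials $p_j(\vt,s)$, $q<j<N$, which approximate the last $N-1-q$
components of $\tilde a(\vt)$ within $\eta/2$, uniformly on $\bar\Theta$. Put
$$\tilde F(\vt,\zeta,t)=F(\vt,t)+\sum_{q<j<N}\zeta_j\,(Gp_j)(\vt,F(\vt,t)).$$
At $\zeta=0$ the system $a$ of this family is $(a(\vt),p_{q+1},\dots,p_{N-1})$. Hence,
for $\zeta$ in a small closed cube, $\tilde F$ is an analytic family whose system is
within $\eta$ of $\tilde a(\vt)$.

Lemma \ref{L4} now adds the last parameter $\zeta_N=\tau$. The resulting family $F^*$
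has the spectrum $(\ell_k-N)_{k>N}$ at every point. Lemma \ref{L1} and \eqref{lim}
complete the proof.\eop

The next theorem says exactly when the APF property of the C-vM test forces the model
to be fully APF.

\begin{theorem}\label{T2}
{\rm(a)} Let the conditions ${\mathscr R}$ hold, and let either $d=1$, or $d=2$ and
$\Lambda=\mu F(\vt_1,t)$ with unknown $\mu$. If the C-vM test is APF, then the model is
fully APF.

{\rm(b)} For every $q\ge2$ there is a free model $(d=q+1)$ and there is a tied model
$(d=q)$ for which the C-vM test is APF, but which are not fully APF.
\end{theorem}

\noindent{\bf Proof.} (a) We have $\Sc_\vt=\Sc^0\oplus\R e_\vt$, where $\Sc^0$ is
$\{0\}$ or the space of constants, and $e_\vt\perp\Sc^0$ is a continuous unit vector.
Take the tied or the free frequencies, respectively. By \eqref{det},
$$D_\vt(z)=\prod_k\Bigl(1-\frac z{\ell_k}\Bigr)\;
\sum_k\frac{\langle e_\vt,\sqrt2\cos\omega_k\cdot\rangle^2}{1-z/\ell_k}.$$
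So the law of $\Delta_\vt$ determines the squares of all the coefficients of $e_\vt$.
The coefficients are continuous and $\Theta$ is connected, hence they are constant.
Then $P_\vt$ is constant.

(b) We treat both cases together. Start from $F=t+\vt\,v(t)$, where
$v(t)=t(1-t)(2-t)$ and $|\vt|$ is small. At $\vt=0$ we have $a=-6(1-s)$, and all
$\hat a_k=-6\sqrt2\,(\omega_k-\sin\omega_k)/\omega_k^2$ are nonzero. By \eqref{prod} the
spectrum consists of the zeros of $m$. They are simple, since $m'>0$ on the real line
outside the poles.

Suppose that a family with $q-1$ parameters has a simple spectrum at the origin. Take
$\rho>0$ with $a(0)\in X_\rho^{q-1}$. The real elements of $X_\rho$ orthogonal to
$a(0)$ are dense among the elements of $H^1$ orthogonal to $a(0)$. So the functionals
$\langle b,u_k\rangle$ and $b(0)\pm\frac{1+\sigma}2b(1)$ are nonzero on this Banach
space. By Baire's theorem it contains some $b$ at which none of them vanishes.

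Put $C_*=C[a(0),b]$. This function is analytic by \eqref{n2}. Lemma \ref{L3} and the
implicit function theorem give the hypotheses of Lemma \ref{L4} on a small ball. We
obtain a family with $q$ parameters and constant spectrum. By \eqref{prod} and
\eqref{schur} this spectrum consists of the zeros of
$\sum_k\langle b,u_k\rangle^2/(z_k-z)$, so it is again simple. By induction we get a
model with an APF C-vM test for every $q\ge2$.

Each of these models contains the initial family. If it were fully APF, then by
\eqref{lim} the space $\Sc_\vt$ would be constant. The functions $v(Q(\vt,\cdot))$ of
the initial family would then span a finite-dimensional space. But by Lagrange's
inversion formula their $n$-th derivative in $\vt$ at $0$ is
$(-1)^n(v^nv')^{(n-1)}$, a polynomial of degree $2n+3$. This is a contradiction.\eop

Finally, we describe the fully APF models. We say that there is {\it no fixed quantile}
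if for no $s\in(0,1)$ the function $Q(\cdot,s)$ is constant. Let $\Pi_{\alpha,\beta}$
be the increasing diffeomorphism of $\R$ which fixes the points $\pi/2+\pi k$ and
satisfies $\tan\Pi_{\alpha,\beta}(y)=(\tan y-\alpha)/\beta$.

\begin{theorem}\label{T3}
Under the conditions ${\mathscr R}$ the following are equivalent:

{\rm(i)} the model is fully APF;

{\rm(ii)} for every continuous $\psi>0$ on $[0,1]$, the law of $\int\psi\,U_\vt^2$ does
not depend on $\vt$;

{\rm(iii)} $\Sc_\vt$ does not depend on $\vt$.

\noindent If there is no fixed quantile, they hold if and only if, for some increasing
diffeomorphism $\varphi:I\to\R$ and some function $\Lambda_0$, the mean function has one
of the forms
\begin{align*}
&\mu\,\Lambda_0\bigl(\varphi(t)-\alpha\bigr),
&&\mu\text{ free, or }\mu=e^{\kappa\alpha},\\
&\mu\,\Lambda_0\bigl((\varphi(t)-\alpha)/\beta\bigr),
&&\mu\text{ free, or }\mu=\beta^\kappa,\\
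&\mu\,\Lambda_0\bigl(\gamma+\Pi_{\alpha,\beta}(\varphi(t))\bigr),
&&\mu\text{ free, or }\mu=1 .
\end{align*}
Here $\kappa$ is a constant, and the map from $\vt$ to the free parameters among
$\alpha,\beta,\gamma,\mu$ is a local diffeomorphism. In particular, $d\le4$.
\end{theorem}

The model of \cite{DKT} is the second form with $\varphi(t)=t$ and $\kappa=1$. The
third form also occurs. For $\varphi(t)=t$ and $\Lambda_0'=1/\cosh$, the conditions
${\mathscr R}_1$ and ${\mathscr R}_2$ hold by dominated convergence, because
$\Pi_{\alpha,\beta}(t)-t$ is smooth and periodic.

\medskip
\noindent{\bf Proof.} Clearly (iii) implies (i), and (i) implies (ii). The covariance
of $U_\vt$ is $r_\vt(s,t)=\langle(1-P_\vt){\bf 1}_{[0,s]},{\bf 1}_{[0,t]}\rangle$, and
$${\rm Var}\int_0^1\psi\,U_\vt^2\,\dd s
=2\int_0^1\!\!\int_0^1\psi(s)\psi(t)\,r_\vt(s,t)^2\,\dd s\,\dd t.$$
Under (ii), $r_\vt^2$ does not depend on $\vt$. By continuity and connectedness neither
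does $r_\vt$, which gives (iii).

Assume (iii). Then the span $\mathfrak h$ of the pairs $(\nu_i(\vt),v_i(\vt,\cdot))$ is
a fixed space of dimension $d$. Let $V$ be the space of their second components,
regarded as $C^2$ vector fields on $(0,1)$ with the bracket $[v,w]=vw'-wv'$. Since
$\partial_iF=v_i(\vt,F)$, the equality of the mixed derivatives of $F$ and of $\ln M$
gives
\begin{equation}\label{mc}
(0,[v_i,v_j])=\partial_j(\nu_i,v_i)-\partial_i(\nu_j,v_j)\in\mathfrak h .
\end{equation}
Thus $V$ is a Lie algebra.

For $(\nu,v)\in\mathfrak h$ write $(\nu,v)=\sum_iy_i(\vt)(\nu_i,v_i)$, and let
$\vt(\tau)$ be a short integral curve of the field $y$. Then
$\partial_\tau F(\vt(\tau),t)=v(F(\vt(\tau),t))$ for all $t$. So the flow of $v$ exists
in $(0,1)$ for a time independent of the starting point, and $v$ is complete. If there
is no fixed quantile, then $V$ has no common zero, because $\partial_iQ=-v_iQ'$.

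We recall Lie's argument. Near any point some $v\in V$ does not vanish. In the
coordinate $x=\int\dd s/v$ the space $V$ is closed under $\dd/\dd x$, so it consists of
analytic functions. By connectedness, every nonzero field has a finite order of
vanishing at each point. The set of these orders at a given point has $\dim V$ elements
and contains $0$. Together with $j\ne k$ it contains $j+k-1$. Hence it is $\{0\}$,
$\{0,1\}$ or $\{0,1,2\}$.

In each case $V$ contains a field $v$ without zeros. For $\dim V=1$ this is clear. For
$\dim V=2$ we take $v$ spanning $[V,V]$; it has order $0$ at every point. For
$\dim V=3$ the orders show that $[V,V]=V$. So $V$ is simple and contains $v$ such that
$[v,\cdot]$ has the eigenvalues $0,\pm2i$. At a zero of $v$ this operator would not
lower the orders, so it would be triangular with real eigenvalues. Hence $v$ has no
zeros.

We may take $v>0$. By completeness, $x=\int\dd s/v$ maps $(0,1)$ onto $\R$. In this
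coordinate $V$ is spanned by
$$\{1\},\qquad\{1,x\}\qquad\text{or}\qquad\{1,\cos2x,\sin2x\}.$$
These are the Lie algebras of the simply connected groups $\mathbb G$ of the maps
$x-\alpha$, $(x-\alpha)/\beta$ and $\gamma+\Pi_{\alpha,\beta}(x)$. The last one is the
universal cover of the projective group.

Fix $\vt_0$ and put $\varphi=x\circ F(\vt_0,\cdot)$ and
$g_\vt=x\circ F(\vt,\cdot)\circ\varphi^{-1}$. Along a smooth path from $\vt_0$ we have
$\partial_\tau g=w_\tau\circ g$ with $w_\tau\in V$, and $g$ starts at the identity.
Hence $g_\vt\in\mathbb G$ and $F=x^{-1}\circ g_\vt\circ\varphi$.

If $(1,0)\in\mathfrak h$, then $d=\dim V+1$ and the amplitude is free. Otherwise
$d=\dim V$, and $\nu=\chi(v)$ on $\mathfrak h$ for a linear form $\chi$. By \eqref{mc}
this form vanishes on $[V,V]$. As $\partial_\tau\ln M=\chi(w_\tau)$, the ratio
$M(\vt)/M(\vt_0)$ is the value at $g_\vt$ of a homomorphism
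$\mathbb G\to(0,\infty)$. It is therefore $e^{\kappa\alpha}$, $\beta^\kappa$ or $1$. In
both cases the $d$ free parameters are $C^1$ functions of $\vt$, and their Jacobian is
nonzero because $\mathbb I(\vt)$ is nondegenerate.

Conversely, differentiation of any of the listed forms shows that the pairs
$(\nu_i,v_i)$ lie in a fixed space of dimension $d$, namely $\R\oplus V$ or the graph
of $\chi$. This gives (iii).\eop

If fixed quantiles exist, the same argument gives one of the three forms for $F$ on
each interval between them.

Theorem \ref{T1} is an existence result. The added parameters range over a small cube,
and the test checks the enlarged hypothesis, so it does not detect alternatives inside
$F^*$. We do not know whether the theorem extends to unbounded intervals, or to the
Kolmogorov-Smirnov statistic.

\end{document}
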